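# Event Triggers as Implicit Regularizers in Distributed Matrix-variable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which solution an event-triggered algorithm chooses when the optimum is not unique. We study the projected primal–dual algorithm of Chai, Xia, Qin, Feng and Xu on a connected undirected graph, with convex, possibly nonsmooth costs and compact local sets that share an interior point. Let the threshold vanish slowly and be non-integrable, and let each agent use its own current state in place of its own last broadcast. We prove that the triggering errors then move the network along the solution set so as to lower its message rate. A trigger on the whole matrix selects the solution of least Frobenius norm. With a trigger on each entry, every limit point has at most twice the least $\ell_1$ norm, and a sparse solution is recovered exactly under a null space condition with constant $1/2$. Both constants are sharp. A trigger that sends small multiples of atoms minimizes the atomic norm, for example the nuclear norm or the total variation. With the original coupling and whole-matrix trigger, random packet loss selects the least-norm solution almost surely, provided that the threshold is a non-integrable power law and the local sets exclude the origin.

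**Keywords:** Matrix-variable convex optimization; distributed algorithm; event-triggered mechanism; implicit regularization; linear matrix equation; image restoration.

## 1. Introduction

Matrix-variable problems often have many optimal solutions. A linear matrix equation may be underdetermined, and a blur may destroy part of an image. One then wants a solution that is small, sparse, of low rank or piecewise constant, and the usual way to obtain it is to add a regularizer.

Chai et al. [1] solve matrix-variable problems over a network by an event-triggered version of the flow in [2]. Their agents broadcast a multiplier $\lambda_i$ that obeys $\dot\lambda_i=X_i$. If $X_i$ tends to a nonzero matrix, this multiplier never settles, so its broadcast copy always lags in the direction of $X_i$. This suggests a question. *Can the lag decide which solution is reached, and does the outcome depend on whether the trigger treats the variable as a matrix or as a list of entries?*

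Event-triggered optimization has mainly treated triggering errors as disturbances. Constant thresholds give convergence to a neighborhood of the optimum for strongly convex costs [3]. For general convex costs, exact convergence of constant-gain primal–dual methods is obtained with exponential [1] or summable thresholds [4, 5], and the limit is left unspecified. Selection of a particular solution is classical when an explicit, slowly vanishing regularizer is added to a flow [6, 7].

The closest work known to us concerns spiking networks. Hu, Genkin and Chklovskii [8] compute sparse solutions of linear systems with integrate-and-fire neurons. Chou, Chung and Lu [9] prove that the time-averaged firing rates of such a network solve basis pursuit, for small spikes and under regularity conditions. There each neuron represents one unknown, and the connections encode a linear system. Here the graph is unrelated to the costs, the costs and the selected norm are general, and the results concern the states themselves.

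Our contributions, under Assumptions 1–3 below, are as follows.

- We derive the slow motion that triggering errors produce on the solution set. When each agent uses its own current state, the errors act as dry friction, and the potential of this friction is the message rate.

- For this coupling, the whole-matrix trigger selects the least-norm solution, with no integrability condition on any power of the threshold. Entrywise triggers minimize the $\ell_1$ norm up to a sharp factor 2. Any norm can be minimized exactly by a suitable trigger with small messages.

- For the original coupling of [1], one randomly lossy link is enough to select the least-norm solution. This result assumes a power-law threshold and local sets that exclude the origin.

Section 2 fixes notation, and Section 3 describes the problem and the triggers. Section 4 contains the main results. Section 5 applies them to matrix equations and image restoration, and Section 6 concludes. The two longest proofs are in the Appendix.

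## 2. Preliminaries

### 2.1. Matrices

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Bold letters denote stacks, such as $\mathbf X=\mathrm{col}\{X_1,\dots,X_N\}$. Put $\mathbf 1Y=\mathrm{col}\{Y,\dots,Y\}$, $\bar X=\frac1N\sum_iX_i$ and $\Pi\mathbf X=\mathbf X-\mathbf 1\bar X$. The letter $C$ denotes constants that may change from line to line.

A *dictionary* is a compact set $\mathcal D=-\mathcal D$ that spans $\mathbb R^{m\times n}$ and lies in the Frobenius unit ball. Its elements are called atoms. Its *atomic norm* $\phi$ has unit ball $\operatorname{conv}\mathcal D$ [13], and the dual norm is $\phi^*(E)=\max_{D\in\mathcal D}\langle D,E\rangle$. Up to scale, every norm arises in this way.

### 2.2. Graph Theory

The agents form an undirected graph with weights $a_{ij}\ge0$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L$, which acts blockwise on stacks. Put $\|\mathbf X\|_L^2=\langle\mathbf X,L\mathbf X\rangle$. On a connected graph, $\|\mathbf X\|_L$, $\|L\mathbf X\|$ and $\|\Pi\mathbf X\|$ are equivalent seminorms.

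### 2.3. Convex Analysis

We write $\mathcal N_S$ for the normal cone of a convex set $S$. For a norm $\phi$, we have $W\in\partial\phi(Y)$ exactly when $\phi^*(W)\le1$ and $\langle W,Y\rangle=\phi(Y)$.

**Lemma 2.1.** *Let $\psi$ be convex, and let a curve $x$ and the function $\psi\circ x$ be differentiable at $s$. Then $(\psi\circ x)'(s)=\langle W,\dot x(s)\rangle$ for all $W\in\partial\psi(x(s))$.*

*Proof.* The function $r\mapsto\psi(x(r))-\langle W,x(r)\rangle$ has a minimum at $s$. □

## 3. Problem description and algorithm design

### 3.1. Problem Description

Consider

$$\text{minimize }\sum_{i=1}^Nf^i(X)\quad\text{subject to }X\in\bigcap_{i=1}^N\Omega_i, \tag{1}$$

and denote its solution set by $S$.

**Assumption 1.** *Each $f^i:\mathbb R^{m\times n}\to\mathbb R$ is convex. The sets $\Omega_i$ are compact and convex, and they all contain a ball with center $X^\circ$ and radius $r_0>0$.*

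**Assumption 2.** *The graph is undirected and connected, and $N\ge2$.*

This is the set-constrained case of the problem in [1]. Strictly feasible inequality constraints can be merged into $\Omega_i$, and linear equations will enter as least-squares costs.

Let $F(\mathbf X)=\sum_if^i(X_i)$ and $\Omega=\prod_i\Omega_i$, and let $F^*$ be the optimal value. Define the multiplier set

$$\Lambda=\{\mathbf y=\Pi\mathbf y:\ F(\mathbf W)+\langle L\mathbf y,\mathbf W\rangle\ge F^*\text{ for all }\mathbf W\in\Omega\}.$$

It is nonempty by strong duality. Testing with $\mathbf W=\mathbf 1X^\circ-r_0L\mathbf y/\|L\mathbf y\|$ shows that it is compact. For feasible $Y$ and $\mathbf y=\Pi\mathbf y$, we have $(Y,\mathbf y)\in S\times\Lambda$ exactly when some $\boldsymbol\eta^*\in\partial F(\mathbf 1Y)$ satisfies

$$\langle\boldsymbol\eta^*+L\mathbf y,\mathbf W-\mathbf 1Y\rangle\ge0\quad\text{for all }\mathbf W\in\Omega. \tag{2}$$

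Let $\mathcal K$ be the compact set of these triples $(Y,\mathbf y,\boldsymbol\eta^*)$.

### 3.2. Distributed Event-triggered Algorithm Design

For problem (1), the algorithm of [1] reads

$$\dot X_i=2(P_i-X_i),\qquad P_i=\operatorname{proj}_{\Omega_i}(X_i-\eta_i-U_i),\qquad\dot\lambda_i=X_i, \tag{3}$$

where $\eta_i\in\partial f^i(X_i)$. Put $Z_i=X_i+\lambda_i$. Let $\tilde Z_i$ be its broadcast value, and let $E_i=Z_i-\tilde Z_i$. We consider two couplings:

$$\text{held:}\quad U_i=\sum_ja_{ij}(\tilde Z_i-\tilde Z_j),\qquad\qquad\text{current:}\quad U_i=\sum_ja_{ij}(Z_i-\tilde Z_j).$$

The held coupling is the one in [1]. The current coupling needs no further information, since an agent knows its own state. The choice between them is also discussed in [4, Remark 3].

Agent $i$ has the threshold $\omega_i\delta(t)$, where $\omega_i>0$. All initial values, including the broadcast values, are arbitrary. We study two triggering rules.

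**Block rule.** Partition the entries into blocks $B$. Agent $i$ broadcasts the current block $(X_{i,B},\lambda_{i,B})$ whenever

$$\|X_{i,B}-\tilde X_{i,B}\|+\|\lambda_{i,B}-\tilde\lambda_{i,B}\|\ge\omega_i\delta(t),$$

and $\tilde Z_i=\tilde X_i+\tilde\lambda_i$. One block and $\delta(t)=e^{-\varsigma t}$ give the trigger of [1]. The norm associated with the rule is $\phi(X)=\sum_B\|X_B\|$.

**Atomic rule.** Fix a dictionary with atomic norm $\phi$, and a $C^1$ message size $0<\rho(t)\le\delta(t)$. Whenever $\phi^*(E_i)\ge\omega_i\delta(t)$, agent $i$ broadcasts an atom $D$ that maximizes $\langle D,E_i\rangle$, and $\tilde Z_i$ increases by $\omega_i\rho(t)D$. This is repeated until $\phi^*(E_i)<\omega_i\delta(t)$.

**Assumption 3.** *The function $\delta>0$ is $C^1$, with $\delta\to0$, $\dot\delta/\delta\to0$ and $\int_0^\infty\delta=\infty$.*

Examples are $(1+t)^{-p}$ with $0<p\le1$, and $1/\log(e+t)$. Under this assumption, $\delta(t+s)/\delta(t)\to1$ uniformly for bounded $s$.

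Define the perturbation $\mathbf R=\mathbf U-L\mathbf Z$ and its sum $g=\sum_iR_i$. Both couplings give $\|\mathbf R\|\le C\delta$. The held coupling gives $g=0$, whereas the current coupling gives

$$g=\sum_jd_jE_j. \tag{4}$$

We put $\Gamma=\sum_jd_j\omega_j$.

**Remark 1.** *Since $P_i\in\Omega_i$, the distance from $X_i(t)$ to $\Omega_i$ is $O(e^{-2t})$. Hence $X_i$, $\dot X_i$, $\dot Z_i$ and $\eta_i$ are bounded for any coupling. A trajectory means a locally absolutely continuous solution on $[0,\infty)$. If the gradients $\nabla f^i$ are locally Lipschitz, a trajectory exists and, for fixed tie-breaking, is unique, because Theorem 4.8(i) excludes Zeno behavior. For nonsmooth costs our results hold for every trajectory, and we make no existence claim.*

## 4. Main Results

Assumptions 1 and 2 hold throughout. We first show that any vanishing perturbation brings the network to the solution set.

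**Lemma 4.1.** *If $\mathbf R(t)\to0$, then the distance from $(\mathbf X,\Pi\boldsymbol\lambda)$ to $\mathbf 1S\times\Lambda$ tends to zero, and $\int_t^{t+1}\|\dot{\mathbf X}\|^2\to0$.*

*Proof.* See Appendix. □

In particular, if $t\to\infty$ along a sequence on which $\bar X(t)\to Y$, then $Y\in S$ and

$$\int_{t-1}^{t+2}\big(\|\dot X_i\|+\|X_i-Y\|\big)\to0\quad\text{for every }i. \tag{5}$$

The motion along $S$ is determined by averages of $g$.

**Definition 4.1.** *Let $\mathcal F$ assign to each $Y\in S$ a compact convex set, bounded uniformly in $Y$. A trajectory has friction law $\mathcal F$ if:*

*(a) $\mathbf R(t)\to0$ and $\int_t^{t+1}\|\mathbf R\|^2=O(\delta(t)^2)$;*

*(b) whenever $t\to\infty$ along a sequence with $\bar X(t)\to Y$, all limit points of $\delta(t)^{-1}\int_t^{t+1}g$ lie in $\mathcal F(Y)$.*

*A rest point is a $Y\in S$ with $0\in\mathcal F(Y)+\mathcal N_S(Y)$.*

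**Theorem 4.2.** *Let Assumption 3 hold, and let a trajectory have friction law $\mathcal F$. Write $\bar X(t)=\hat x(\tau)$ in the slow time $\tau=\int_0^t\delta$.*

*(i) If $\tau_k\to\infty$, then a subsequence of $\hat x(\tau_k+\cdot)$ converges locally uniformly to a Lipschitz curve $x:[0,\infty)\to S$ with*

$$-\tfrac N2\dot x\in\mathcal F(x)+\mathcal N_S(x)\quad\text{a.e.} \tag{6}$$

*(ii) Suppose that a norm $\phi$ takes finitely many values on the rest points. Suppose also that, for some $c>0$, every Lipschitz curve $x$ in $S$ satisfies, for almost every $s$,*

$$\langle W,\dot x(s)\rangle=c\,(\phi\circ x)'(s)\quad\text{for all }W\in\mathcal F(x(s)). \tag{7}$$

*Then $\phi(\bar X(t))$ converges, and every limit point of $\bar X(t)$ is a rest point.*

*Proof.* See Appendix. □

Part (ii) adapts a Lyapunov argument from stochastic approximation [11], and (7) is the conservativity condition of [12]. It remains to compute the friction laws. For the block rule, the error is nearly a sawtooth.

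**Lemma 4.3.** *Fix an agent and a block, drop their indices, and let $Y\ne0$ be a matrix on that block. Let $I$ be an interval of length at most 1 on which $|\omega\delta-\theta|\le\kappa\theta$, where $\theta>0$ and $\kappa\le1$. Put $u=\|Y\|$ and $\zeta=\int_I(\|\dot X\|+\|X-Y\|)$. Then*

$$\Big\|\int_I\Big(E-\frac{\theta Y}{2u}\Big)\Big\|\le20\,\theta\Big(\kappa+\frac{\theta+\zeta}{u}\Big).$$

*Proof.* Cut $I$ at the events. For a piece $J$, let $h_J$ be its length and $\zeta_J$ its share of $\zeta$. Both $\|E\|$ and $\|\lambda-\tilde\lambda\|$ are at most $2\theta$, so

$$uh_J\le4\theta+\zeta_J. \tag{8}$$

Thus every piece contributes at most $\frac52\theta(4\theta+\zeta_J)/u$. Use this bound for the two end pieces and for pieces with $\zeta_J>\theta$. For the latter it is at most $13\theta\zeta_J/u$.

Now let $J=[a,b)$ join two consecutive events. On $J$ we have $E(t)=X(t)-X(a)+\int_a^tX$, and the trigger holds with equality at $b$. Therefore

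$$\|E(t)-(t-a)Y\|\le\zeta_J,\qquad|uh_J-\theta|\le\zeta_J+\kappa\theta. \tag{9}$$

So $J$ contributes at most $\frac32h_J\zeta_J+\frac12\kappa\theta h_J$. If $\zeta_J\le\theta$, then $h_J\le5\theta/u$ by (8). Summing over the pieces proves the bound. □

**Theorem 4.4.** *Use the current coupling and the block rule, under Assumption 3. Then the agents reach consensus, $\phi(X_i(t))$ converges, and the following hold.*

*(i) Every limit point $Y$ lies in $S$ and satisfies*

$$\phi(Y)\le\phi(Y')+\sum_{B:\,Y_B=0}\|Y'_B\|\le2\phi(Y')\quad\text{for all }Y'\in S. \tag{10}$$

*(ii) With one block, every $X_i(t)$ converges to the solution of least Frobenius norm.*

*(iii) Let $Y^\circ\in S$ vanish outside a set $T$ of blocks. If $\phi(H_T)<\frac12\phi(H_{T^c})$ for all nonzero $H\in S-Y^\circ$, then every $X_i(t)$ converges to $Y^\circ$.*

*Proof.* Consensus follows from Lemma 4.1. Let $\mathcal W(Y)$ consist of the matrices $W$ with

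$$W_B=\frac{Y_B}{2\|Y_B\|}\ \text{ if }Y_B\ne0,\qquad\|W_B\|\le1\ \text{ if }Y_B=0. \tag{11}$$

On the nonzero blocks of $Y$, apply (5) and Lemma 4.3 with $\theta=\omega_j\delta(t)$. On the zero blocks, use $\|E_{j,B}\|\le\omega_j\delta$. By (4), the trajectory has friction law $\Gamma\mathcal W$.

If $x_B$ and $\|x_B\|$ are both differentiable at a zero of $x_B$, then both derivatives vanish there. Hence (7) holds with $c=\Gamma/2$.

At a rest point $Y$, some $W\in\mathcal W(Y)$ satisfies $\langle W,Y'-Y\rangle\ge0$ for all $Y'\in S$. Since $\langle W,Y\rangle=\frac12\phi(Y)$, this gives (10). In particular, $Y$ minimizes $\phi$ among the solutions that vanish on its zero blocks. There are finitely many zero patterns, so $\phi$ takes finitely many values on the rest points. Theorem 4.2(ii) now gives the convergence of $\phi(X_i)$ and part (i).

With one block, either $Y=0$ or (10) reads $\|Y\|\le\|Y'\|$. In both cases $Y$ is the unique least-norm solution, which proves (ii).

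For (iii), let $Y$ be a rest point and put $H=Y-Y^\circ$. Outside $T$ we have $H_B=Y_B$. Hence

$$0\ge\langle W,H\rangle\ge\tfrac12\phi(H_{T^c})-\phi(H_T),$$

which forces $H=0$. □

**Remark 2.** *Law (11) is dry friction whose static coefficient is twice its kinetic coefficient. The error of an active block sweeps from zero to the threshold and averages half of it. A silent block can hold any error below the threshold. The next theorem shows that this gap affects actual trajectories.*

**Theorem 4.5.** *In Theorem 4.4, the factor 2 cannot be decreased and the constant $\frac12$ cannot be increased, even for two agents and two entries.*

*Proof.* Fix $1<c<2$. Take $N=2$, $a_{12}=\omega_i=1$, $\Omega_i=[-3,3]^2$ and $f^i(x)=\frac12(x_1+cx_2-1)^2$. Trigger each entry separately, with $\delta(t)=1/(t+t_0)$ and $t_0\ge1$. Give both agents the same initial data, so that they remain identical. In this proof, subscripts denote entries. Put

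$$v=(x_1-1+\delta/2,\ x_2,\ \lambda_2-c\delta/2).$$

Start with $v(0)=0$, with zero error in the first entry, and with $\tilde x_2=\tilde\lambda_2=0$.

Consider the maximal interval on which $\|v\|\le(2-c)\delta/8$. There $|x_2|+|\lambda_2|<\delta$, so the second entry does not fire. For large $t_0$ the projection is inactive, and (3) becomes

$$\dot v=Mv+\begin{pmatrix}-2(E_1-\delta/2)+\dot\delta/2\\0\\-c\dot\delta/2\end{pmatrix},\qquad M=\begin{pmatrix}-2&-2c&0\\-2c&-2c^2-2&-2\\0&1&0\end{pmatrix}.$$

The characteristic polynomial of $M$ is $s^3+(2c^2+4)s^2+6s+4$, which is Hurwitz.

On this interval $|x_1-1|+|\dot x_1|=O(\delta)$ and $|\dot\delta|=\delta^2$. By Lemma 4.3, the forcing term has integral $O(\delta^2)$ over every subinterval of length at most 1. Use variation of constants and integrate by parts on unit intervals. For some $a>0$ this gives

$$\|v(t)\|\le C\sum_{0\le k\le t}e^{-a(t-k)}\delta(k)^2\le C'\delta(t)^2.$$

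The constant $C'$ is independent of $t_0$, because $\delta(k)\le(1+t-k)\delta(t)$. For large $t_0$ the interval is therefore $[0,\infty)$, and $x(t)\to(1,0)$.

The $\ell_1$ minimizer is $Y^\circ=(0,1/c)$, so the ratio of the norms is $c$. Moreover, every $H\in S-Y^\circ$ satisfies $|H_2|=|H_1|/c$. Let $c\uparrow2$. □

Small messages remove the gap between static and kinetic friction. The error then approximates the stop operator of hysteresis theory [10].

**Theorem 4.6.** *Use the current coupling and the atomic rule, under Assumption 3, with $\rho/\delta\to0$. Then the agents reach consensus and*

$$\operatorname{dist}\big(X_i(t),\operatorname*{argmin}_{S}\phi\big)\to0.$$

*Proof.* Fix an agent and drop its index. A message sent at time $s$ lowers $\frac12\|E\|^2$ by

$$\omega\rho\langle D,E\rangle-\tfrac12\omega^2\rho^2\|D\|^2\ge\omega^2\rho(s)\big(\delta(s)-\rho(s)/2\big). \tag{12}$$

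Between messages, $\dot E=\dot Z$. Let $t\to\infty$ along a sequence on which $\bar X(t)\to Y$ and $(\omega\delta(t))^{-1}\int_t^{t+1}E\to W$. The trigger gives $\phi^*(W)\le1$.

Let $\sigma(t)$ be the sum of $\omega\rho(s)$ over the messages in $(t,t+1]$. By (12),

$$\int_t^{t+1}\langle E,\dot Z\rangle\ge(1-o(1))\,\omega\delta(t)\sigma(t)-O(\delta(t)^2).$$

By (5), the left side equals $\omega\delta(t)(\langle W,Y\rangle+o(1))$. Also

$$\sigma(t)\ge\phi\big(\tilde Z(t+1)-\tilde Z(t)\big)\to\phi(Y).$$

Hence

$$\phi(Y)\le\liminf\sigma\le\limsup\sigma\le\langle W,Y\rangle\le\phi(Y). \tag{13}$$

Thus $W\in\partial\phi(Y)$, and the trajectory has friction law $\Gamma\partial\phi$. Lemma 2.1 gives (7). The rest points are the minimizers of $\phi$ on $S$, so Lemma 4.1 and Theorem 4.2(ii) finish the proof. □

With the held coupling on a perfect channel, $g=0$ and the slow motion stops. Packet loss destroys this cancellation.

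**Theorem 4.7.** *Use the held coupling and one block, as in [1], with $\delta(t)=(1+t)^{-p}$ and $0<p\le1$. Assume that $0\notin\Omega_j$ for every $j$. On each link $j\to i$, let successive packets be lost independently with probability $q_{ij}<1$, and let agent $i$ use the last value it received. If $q_{ij}>0$ on some link, then almost surely every $X_i(t)$ converges to the solution of least Frobenius norm.*

*Proof.* Let $\beta_{ij}$ be $\tilde Z_j$ minus the value held by agent $i$. Then

$$R_i=-(L\mathbf E)_i+\sum_ja_{ij}\beta_{ij},\qquad g=\sum_{i,j}a_{ij}\beta_{ij}.$$

Fix a link and drop its indices. Let $t_k$ be the event times of the sender, and put $h_k=t_{k+1}-t_k$ and $\Delta_k=Z(t_{k+1})-Z(t_k)$. Let $b_k$ be the number of consecutive lost packets that end with packet $k$. Once a packet has arrived,

$$\beta=\sum_{r=k-b_k}^{k-1}\Delta_r\quad\text{on }[t_k,t_{k+1}).$$

By Remark 1, the velocities are bounded, and $X_j$ eventually stays in a closed half-space that excludes the origin. Hence $h_k\asymp\delta(t_k)$. The window $[t,t+1]$ therefore contains $\asymp t^p$ packets, with indices $\asymp t^{1+p}$.

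Fix $0<\alpha<p/(1+p)$. We claim that, almost surely, $b_k=O(\log k)$ and

$$\frac1K\sum_{r=k}^{k+K-1}b_r\to\frac q{1-q},\qquad\frac1K\sum_{r=k}^{k+K-1}b_r^2=O(1), \tag{14}$$

uniformly for $k^\alpha\le K\le k$ as $k\to\infty$. The first claim follows from $\Pr(b_k\ge r)=q^r$ for $r\le k$. For (14), truncate $b_r$ at $\ell=\lceil\log^2k\rceil$. The truncated variables are independent within each residue class modulo $\ell$. By Hoeffding's inequality, a fixed deviation has probability at most $2\ell\exp(-c'k^\alpha/\ell^5)$ for some $c'>0$ and large $k$. This is summable over $k$ and $K$, so the Borel–Cantelli lemma applies.

Since $\|\beta\|\le Cb_k\delta$, condition (a) of Definition 4.1 follows.

For (b), let $\bar X(t)\to Y$ along a sequence, and put $u=\|Y\|>0$ and $\theta=\omega\delta(t)$. For the inter-event intervals in $[t-1,t+2]$, define

$$e_k=\|\Delta_k/\theta-Y/u\|+|uh_k/\theta-1|.$$

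These numbers are bounded, and $\theta\sum e_k\to0$ by (5) and (9). Moreover,

$$\Big\|\frac1\theta\int_{t_k}^{t_{k+1}}\beta-\frac{\theta b_k}{u}\frac Yu\Big\|\le C\theta\Big(b_ke_k+\sum_{r=k-b_k}^{k-1}e_r\Big).$$

Sum over the intervals in $[t,t+1]$. For fixed $\ell$, the terms with $b_k\le\ell$ contribute $o(1)$. The others contribute at most $C\theta\sum b_k^2/\ell=O(1/\ell)$. The two incomplete intervals contribute $O(\theta\log t)$. The number of intervals is $(1+o(1))u/\theta$. Letting $\ell\to\infty$ and using (14), we obtain

$$\frac1\theta\int_t^{t+1}\beta\to\frac q{1-q}\frac Y{\|Y\|}.$$

So the friction law is $\mathcal F(Y)=\{cY/\|Y\|\}$, where $c=\sum_{i,j}a_{ij}\omega_jq_{ij}/(1-q_{ij})>0$. Its only rest point is the least-norm solution. Apply Lemma 4.1 and Theorem 4.2(ii). □

We now identify the selected norm with the cost of communication. Let $n_i(T)$ count the messages of agent $i$ up to time $T$, where one message is one block or one atom. For the block rule, put $\rho=\delta$.

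**Theorem 4.8.** *(i) For a positive continuous threshold, both rules send finitely many messages in every bounded time interval.*

*(ii) Assume the setting of Theorem 4.4, or that of Theorem 4.6 with $\dot\rho/\rho\to0$. Let $\phi_\infty=\lim\phi(\bar X(t))$. Then*

$$n_i(T)=(\phi_\infty+o(1))\int_0^T\frac{dt}{\omega_i\rho(t)}.$$

*Proof.* (i) The velocities are bounded by Remark 1. On a bounded interval, the events of each block are therefore separated by a positive time. For the atomic rule, $\frac12\|E_i\|^2$ grows at a bounded rate, and by (12) each message removes an amount that is bounded below.

(ii) Let $\bar X(t)\to Y$ along a sequence. For the block rule, (8) and (9) also hold when $Y_B=0$. Sum the second inequality of (9) over the window, and use (8) on its end pieces. This shows that the number of events of block $B$, multiplied by $\omega_i\delta(t)$, tends to $\|Y_B\|$. For the atomic rule, (13) gives $\sigma(t)\to\phi(Y)$. In both cases,

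$$\omega_i\rho(t)\big(n_i(t+1)-n_i(t)\big)\to\phi(Y)=\phi_\infty. \tag{15}$$

By compactness this holds as $t\to\infty$ without restriction. Now sum over unit windows. □

**Remark 3.** *By (15), $\phi(Y)$ is the normalized message rate of a network that rests near $Y$. Among the optimal solutions, the network thus approaches those that are cheapest to communicate. This is exact for the atomic rule and for one block, and it holds up to a factor 2 for several blocks.*

Finally, non-integrability of the threshold is what makes selection possible.

**Proposition 4.9.** *Use either coupling and either rule on a perfect channel, with a positive continuous $\delta\to0$ such that $\int_0^\infty\delta<\infty$. Then all $X_i(t)$ converge to one point of $S$. A trajectory that starts at any $(\mathbf 1Y,\mathbf y)\in\mathbf 1S\times\Lambda$ stays within $C(\int_0^\infty\delta)^{1/2}$ of $Y$, where $C$ does not depend on $\delta$.*

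*Proof.* By (16) below, $\dot V\le C\delta$ for every triple in $\mathcal K$. So each of these functions $V$ converges. By Lemma 4.1 and compactness, one of them tends to zero. For the last claim, choose a triple with $V(0)=0$. □

Together with Theorem 4.4(ii), this shows that the current coupling with one block converges to a single optimal solution for every threshold $(1+t)^{-p}$ with $p>0$.

## 5. Applications for matrix-variable optimization

In this section we use the current coupling and Assumption 3, and the atomic rules satisfy $\rho/\delta\to0$. The costs are quadratic, so trajectories exist.

### 5.1. Application in solving linear matrix equation

Distribute $\ell$ scalar equations $\mathcal A(X)=\mathcal A(Y^\circ)$ among the agents in any way. Let $f^i$ be the squared residual of agent $i$, and let all $\Omega_i$ equal a box that contains $Y^\circ$. The same costs give different outcomes under different triggers.

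| Message | Outcome from every initial state |
|---|---|
| Whole matrix | Least Frobenius norm |
| One column | Sum of column norms within a factor 2 of the minimum |
| One entry | $\ell_1$ norm within a factor 2 of the minimum |
| Small increment of one entry | Least $\ell_1$ norm |
| Small multiple of the top singular pair of $E_i$ | Least nuclear norm |

Let $\mathcal A$ have independent standard Gaussian coefficients. We use two known facts. Each holds with probability at least $1-2e^{-c\ell}$, for absolute constants $C,c>0$.

- If $\ell\ge Cs\log(emn/s)$, then $\|H_T\|_1\le\frac13\|H_{T^c}\|_1$ for all $H\in\ker\mathcal A$ and $|T|\le s$ [14, Chapter 9].
- If $\ell\ge Cr(m+n)$, then every matrix of rank at most $r$ is the unique matrix of least nuclear norm with its measurements [15].

In the first case, Theorem 4.4(iii) shows that entrywise triggering recovers every $s$-sparse $Y^\circ$ exactly. In the second, Theorem 4.6 shows that rank-one messages recover every $Y^\circ$ of rank at most $r$. The agents minimize only least-squares costs in both cases.

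### 5.2. Application in image restoration

Let $G$ be an observed image, and let the blur matrices $H_1,H_2$ be known. Agent $i$ knows $H_1$ and column blocks $H_2^{(i)},G^{(i)}$. Take

$$f^i(X)=\tfrac12\|H_1XH_2^{(i)}-G^{(i)}\|^2,\qquad\Omega_i=[0,255]^{m\times n}.$$

If a blur matrix is singular, there can be many solutions.

Pad the image with zeros, and let $\mathrm{TV}(X)$ be the sum of the absolute differences of horizontally and vertically adjacent pixels. For a nonempty set $A$ of pixels, put $\mathrm{Per}(A)=\mathrm{TV}(1_A)$. Counting the rows and columns that meet $A$ gives $\mathrm{Per}(A)\ge4\sqrt{|A|}$. Hence the matrices $\pm1_A/\mathrm{Per}(A)$ form a dictionary. Its atomic norm is $\mathrm{TV}$, because

$$X=\int_0^\infty\big(1_{\{X>s\}}-1_{\{X<-s\}}\big)ds,\qquad\mathrm{TV}(X)=\int_0^\infty\big(\mathrm{Per}\{X>s\}+\mathrm{Per}\{X<-s\}\big)ds.$$

Under the atomic rule, an agent sends a region and a sign whenever the absolute value of its total error on some region reaches $\omega_i\delta(t)$ times the perimeter. By Theorem 4.6, the network approaches the best-fitting images of least total variation. The restoration model of [1] puts a total variation term in the cost, whereas here the preference comes entirely from the form of the messages.

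## 6. Conclusions

When agents broadcast an integrated state under a slowly vanishing threshold, an uncancelled lag acts as a regularizer. With the current coupling, this regularizer is the message rate, so the choice of trigger determines whether the network favors small, sparse, low-rank or piecewise constant solutions.

Our results are asymptotic and give no convergence rate. We also leave open whether rank-one messages recover low-rank solutions exactly when $\rho/\delta$ is a fixed constant.

## Appendix

**An energy inequality.** We use a Lyapunov function of the type in [1, 2]. For $(Y,\mathbf y,\boldsymbol\eta^*)\in\mathcal K$, put

$$\Psi(\mathbf X)=F(\mathbf X)-F^*-\langle\boldsymbol\eta^*,\mathbf X-\mathbf 1Y\rangle\ge0,$$

$$V=\tfrac12\Psi(\mathbf X)+\tfrac14\|\mathbf X-\mathbf 1Y\|^2+\tfrac14\|\mathbf Z-\mathbf y\|_L^2+\tfrac14\|\boldsymbol\lambda-\mathbf y\|_L^2.$$

Taking $\mathbf W\in\mathbf 1S$ in (2) shows that $\Psi$ vanishes on $\mathbf 1S$. The projection in (3) satisfies

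$$\langle\tfrac12\dot{\mathbf X}+\boldsymbol\eta+L\mathbf Z+\mathbf R,\ \mathbf P-\mathbf W\rangle\le0\quad\text{for all }\mathbf W\in\Omega. \tag{$*$}$$

Take $\mathbf W=\mathbf 1Y$ in $(*)$, and subtract (2) with $\mathbf W=\mathbf P$. We have $\mathbf P=\mathbf X+\frac12\dot{\mathbf X}=\frac12(\dot{\mathbf Z}+\mathbf X)$. Using Lemma 2.1 and monotonicity of $\partial F$ for the first line, we get, almost everywhere,

$$\begin{aligned}
\langle\boldsymbol\eta-\boldsymbol\eta^*,\mathbf P-\mathbf 1Y\rangle&\ge\tfrac12\tfrac d{dt}\Psi(\mathbf X),\\
\langle\tfrac12\dot{\mathbf X},\mathbf P-\mathbf 1Y\rangle&=\tfrac14\tfrac d{dt}\|\mathbf X-\mathbf 1Y\|^2+\tfrac14\|\dot{\mathbf X}\|^2,\\
\langle L(\mathbf Z-\mathbf y),\mathbf P-\mathbf 1Y\rangle&=\tfrac14\tfrac d{dt}\big(\|\mathbf Z-\mathbf y\|_L^2+\|\boldsymbol\lambda-\mathbf y\|_L^2\big)+\tfrac12\|\mathbf X\|_L^2.
\end{aligned}$$

Therefore

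$$\dot V\le-\tfrac14\|\dot{\mathbf X}\|^2-\tfrac12\|\mathbf X\|_L^2-\langle\mathbf R,\mathbf P-\mathbf 1Y\rangle. \tag{16}$$

The last inner product equals $\langle g,\bar X-Y\rangle+\langle\mathbf R,\Pi\mathbf X+\frac12\dot{\mathbf X}\rangle$. Young's inequality then gives

$$\dot V\le-\tfrac18\|\dot{\mathbf X}\|^2-\tfrac14\|\mathbf X\|_L^2-\langle g,\bar X-Y\rangle+C\|\mathbf R\|^2. \tag{17}$$

**Proof of Lemma 4.1.** We first bound $\Pi\boldsymbol\lambda$. Put $\boldsymbol\xi=\boldsymbol\lambda+\frac12\mathbf X$, so that $\dot{\boldsymbol\xi}=\mathbf P$. The first argument in $(*)$ differs from $L\boldsymbol\xi$ by a bounded term. Choosing $\mathbf W=\mathbf 1X^\circ-r_0L\boldsymbol\xi/\|L\boldsymbol\xi\|$ gives

$$\tfrac12\tfrac d{dt}\|\boldsymbol\xi\|_L^2\le C-r_0\|L\boldsymbol\xi\|.$$

Hence $(\mathbf X,\Pi\boldsymbol\lambda)$ is bounded.

Let $V_*=\min_{\mathcal K}V$ and $Q(t)=\int_t^{t+1}(\frac18\|\dot{\mathbf X}\|^2+\frac14\|\mathbf X\|_L^2)$. Apply (17) to the triple that is minimizing at time $t$. This gives

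$$V_*(t+1)\le V_*(t)-Q(t)+o(1),\qquad\sup_{[t,t+1]}V_*\le V_*(t)+o(1). \tag{18}$$

Suppose that $t_k\to\infty$ and $Q(t_k)\to0$. Choose times $s_k\in[t_k,t_k+1]$ at which (3) holds and $\|\dot{\mathbf X}\|+\|\mathbf X\|_L\to0$. The values of $(\mathbf X,\Pi\boldsymbol\lambda)$ at $s_k$ and at $t_k$ differ by $o(1)$. Along a subsequence, $(\mathbf X,\Pi\boldsymbol\lambda,\boldsymbol\eta)(s_k)$ converges to some $(\mathbf 1Y,\mathbf y,\boldsymbol\eta^*)$, with $\mathbf 1Y\in\Omega$ and $\boldsymbol\eta^*\in\partial F(\mathbf 1Y)$. Passing to the limit in $(*)$ gives (2). So the limit triple is in $\mathcal K$, and $V_*(t_k)\to0$ along the subsequence.

Consequently, for each $\varepsilon>0$ there is a $c>0$ such that $V_*(t)\ge\varepsilon$ implies $Q(t)\ge c$ for large $t$. By (18), $V_*$ falls below $\varepsilon$ at arbitrarily late integer times, and $\limsup V_*\le\varepsilon$. Thus $V_*\to0$, and (18) gives $Q\to0$. □

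**Proof of Theorem 4.2.** (i) Put $x_k=\hat x(\tau_k+\cdot)$, and let $w_k(s)$ be the value of $g/\delta$ at slow time $\tau_k+s$. Fix $T>0$. By condition (a), the $w_k$ are bounded in $L^2(0,T)$. Also, the integral of $\|\mathbf R\|^2$ over the corresponding interval of original time tends to zero.

Let $0\le a<b\le T$, and let $t_a,t_b$ be the original times that correspond to $\tau_k+a$ and $\tau_k+b$. Choose $\mathbf y\in\Lambda$ nearest to $\Pi\boldsymbol\lambda(t_a)$. For any $Y\in S$, complete $(Y,\mathbf y)$ to a triple in $\mathcal K$. Since $\Psi$ vanishes on $\mathbf 1S$, Lemma 4.1 gives

$$V(t_a)=\tfrac N4\|x_k(a)-Y\|^2+o(1),\qquad V(t_b)\ge\tfrac N4\|x_k(b)-Y\|^2.$$

Integrating (17), we obtain, uniformly in $a$, $b$ and $Y$,

$$\tfrac N4\big(\|x_k(b)-Y\|^2-\|x_k(a)-Y\|^2\big)\le-\int_a^b\langle w_k,x_k-Y\rangle\,ds+o(1). \tag{19}$$

Taking $Y=\operatorname{proj}_Sx_k(a)$ shows that $\|x_k(b)-x_k(a)\|^2\le C\sqrt{b-a}+o(1)$. So the continuous functions $x_k$ are equicontinuous. Along a diagonal subsequence, $x_k\to x$ locally uniformly, and $w_k\to w$ weakly in $L^2(0,T)$ for every $T$. The curve $x$ lies in $S$, and $(x,w)$ satisfies (19) without the error term.

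Next we show that $w(s)\in\mathcal F(x(s))$ at each Lebesgue point $s$ of $w$. Fix $\varepsilon>0$. By condition (b), the quantity $\delta(t)^{-1}\int_t^{t+1}g$ is within $\varepsilon$ of $\mathcal F(x(s))$ whenever $t$ is large and $\bar X(t)$ is close enough to $x(s)$. For small $h$ and large $k$, this applies to all unit windows that correspond to $[\tau_k+s,\tau_k+s+h]$. Up to $o(1)$, the average $h^{-1}\int_s^{s+h}w_k$ is a convex combination of these window averages. Let $k\to\infty$, then $h\to0$, and then $\varepsilon\to0$. Convexity of $\mathcal F(x(s))$ gives the claim. In particular, $w$ is bounded.

With $Y=x(a)$, the limit of (19) gives

$$\|x(b)-x(a)\|^2\le C\int_a^b\|x(s)-x(a)\|\,ds.$$

Hence $\sup_{[a,b]}\|x-x(a)\|\le C(b-a)$, so $x$ is Lipschitz. Now divide the limit of (19) by $b-a$ and let $b\downarrow a$. Almost everywhere, this gives $\langle\frac N2\dot x+w,x-Y\rangle\le0$ for all $Y\in S$, which is (6).

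(ii) By Lemma 2.1 applied to the indicator of $S$, the velocity $\dot x$ is almost everywhere orthogonal to $\mathcal N_S(x)$. So (6) and (7) give

$$c\,(\phi\circ x)'=-\tfrac N2\|\dot x\|^2\quad\text{a.e.}$$

Thus $\phi$ is nonincreasing along every limit curve. If it is constant along such a curve, then the curve is constant and is a rest point.

Suppose that $\phi(\hat x)$ does not converge. Choose $v<v'$ strictly between its lower and upper limits, such that $v$ is not the value of $\phi$ at a rest point. There are intervals $[\tau_k,\tau_k']$, with $\tau_k\to\infty$, on which $\phi(\hat x)$ goes from $v$ to $v'$ without falling below $v$. Take a limit curve $x$ for these $\tau_k$.

If the lengths $\tau_k'-\tau_k$ have a bounded subsequence, then $\phi(x)$ rises from $v$ to $v'$, which is impossible. Otherwise $\phi(x)\ge v=\phi(x(0))$ for all times. Then $\phi(x)$ is constant and $x(0)$ is a rest point, contrary to the choice of $v$.

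Hence $\phi(\hat x)$ converges. It follows that $\phi$ is constant along every limit curve, so every limit point of $\bar X$ is a rest point. □
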